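\documentclass[11pt,oneside,reqno]{amsart}

\usepackage[a4paper,left=3.5cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hX}{\mathcal X}
\newcommand{\hH}{\mathcal H}
\newcommand{\hG}{\mathcal G}
\newcommand{\setD}{\mathcal D}
\newcommand{\hatD}{\hat{\mathcal D}}
\newcommand{\opert}{\mathbb T}
\newcommand{\multifC}{\mathbb C}

\begin{document}

\title[A short proof for a projective dynamical system]{A short proof of existence and uniqueness for a dynamical system related to splitting projection methods}
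\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{34A12, 34A45, 34G20, 37N40, 47J25}
\keywords{differential equations on closed sets, Euler polygons, global existence, uniqueness, Haugazeau's method}

\begin{abstract}
We give a short, self-contained proof of the theorem of Bednarczuk, Dhara and Rutkowski on global existence and uniqueness for a dynamical system on a nonconvex subset of a Hilbert space. An affine function keeps exact and approximate trajectories away from the only point where the vector field may fail to be locally Lipschitz. One estimate then gives existence on the whole half-line, uniqueness, and convergence of the Euler method. The argument uses no compactness, fixed point theorem, Gronwall inequality or extension of local solutions, and it needs only one of the three original assumptions. The same affine function yields the companion theorem on strong convergence.
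\end{abstract}

\maketitle

\section{Introduction}

Let $A$ and $B$ be maximally monotone operators on real Hilbert spaces $\hH$ and $\hG$, and let $L:\hH\to\hG$ be linear and bounded. The inclusion
\begin{equation}\tag{P}\label{P}
0\in Ap+L^*BLp
\end{equation}
and its dual are solved simultaneously by the points of the Kuhn--Tucker set
\[
Z=\{(p,v^*)\in\hH\times\hG \mid -L^*v^*\in Ap,\ v^*\in BLp\}.
\]
The best approximation method of \cite{ACS} finds the point $\bar z$ of $Z$ nearest to a given $\bar w$ by Haugazeau's iteration $x_{n+1}=Q(\bar w,x_n,\opert x_n)$. Here $\opert$ is a suitable operator with $\operatorname{Fix}\opert=Z$, and
\[
Q(\bar w,b,c)=P_{H(\bar w,b)\cap H(b,c)}(\bar w),\qquad
H(a,b)=\{y\mid \langle y-b\mid a-b\rangle\le 0\},
\]
where $P$ denotes the metric projection. Bednarczuk, Dhara and Rutkowski \cite{BDR} proposed the continuous counterpart
\begin{equation}\tag{S}\label{S}
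\dot x(t)=Q(\bar w,x(t),\opert x(t))-x(t),\qquad x(0)=x_0,
\end{equation}
and studied it through the abstract problem \eqref{DS} below. Their main result, \cite[Theorem 3.5]{BDR}, states that \eqref{DS} has a unique solution on a half-line. It is accompanied by a criterion for strong convergence, \cite[Theorem 3.6]{BDR}. (Numbering refers to the arXiv version.) Our aim is to prove both theorems more simply.

The proof in \cite{BDR} has separate stages. Uniqueness comes from Gronwall's inequality, with an additional case for trajectories that meet $\bar z$. A local solution is obtained from Euler polygons by the Arzel\`a--Ascoli theorem. Local solutions are glued into a maximal one. Finally, a finite maximal time is excluded by extending the solution to that time in the class $C^1$ and restarting it. In infinite dimension the Arzel\`a--Ascoli step requires the values of the polygons to be relatively compact, which is not verified in the proof of \cite[Proposition 4.4]{BDR}.

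The local step can be replaced by the classical theory of equations on closed sets, due to Brezis \cite{Brezis70} and Martin \cite{Martin}. A locally Lipschitz field $F$ on a closed subset $K$ of a Banach space has local solutions in $K$ if $\operatorname{dist}(x+hF(x),K)=o(h)$ as $h\downarrow0$ for every $x\in K$. This is the shortest earlier route to the theorem that we know. It leaves the construction of solutions to the cited result, and uniqueness, continuation and the point $\bar z$ must still be treated. Local existence, Gronwall's inequality and restarting are also the stages of the recent and much more general result \cite[Theorem 8.6]{Bothe}.

The contribution of this note is to replace these stages by one statement. We regard solutions as Euler polygons of step zero and prove that \emph{every} sequence of polygons with steps tending to zero converges on \emph{every} bounded interval. Positive steps give a global solution, and zero steps give uniqueness. The point $\bar z$ needs no separate case, because it is never reached. None of the results quoted above is used.

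The individual devices have precedents. Estimating the upper limit of the differences of approximations is a standard method for successive approximations \cite[Chapter 2]{CL}. Arguing at the last time of uniform convergence is known from work on their global convergence, cf.\ \cite{Shin}. The exponential weight in Proposition \ref{prop:barrier} is the usual integrating factor for $\dot x+x=G(x)$ on a convex set, as in \cite[Chapter I]{Brezis73}. The passage from weak to strong convergence is the mechanism behind Haugazeau-type methods \cite{BC}, and an inequality of the form \eqref{key} is familiar from proofs of Browder's theorem \cite{Browder}.

The problem is set up in Section \ref{sec:formulation} and the theorems are stated in Section \ref{sec:prelim}. Sections \ref{sec:closed} and \ref{sec:halfline} contain the proof of existence and uniqueness. Section \ref{sec:infty} deals with convergence at $+\infty$, and Section \ref{sec:PDS} with projective systems such as \eqref{S}.

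\section{Formulation of the problem}\label{sec:formulation}

We recall the setting of \cite{BDR}. Let $\hX$ be a real Hilbert space, and write $\mathbb B(p,R)$ for its open balls. Fix a closed convex set $\setD\subset\hX$ and points $\bar w,\bar z\in\setD$ with
\begin{equation}\label{ball}
\langle \bar z-x\mid \bar w-x\rangle\le0\qquad (x\in\setD).
\end{equation}
Thus $\setD$ lies in the closed ball with diameter $[\bar w,\bar z]$. For $0<r<\|\bar w-\bar z\|^2$, the set
\[
\hatD=\{x\in\setD\mid \|x-\bar w\|^2\ge r\}
\]
is closed and bounded. It need not be convex or compact, and its interior may be empty.

The vector field $F:\hatD\to\hX$ is continuous, satisfies $\|F(x)\|\le M$ for some $M>0$ and all $x\in\hatD$, and is locally Lipschitz on $\hatD\setminus\{\bar z\}$. The Cauchy problem is
\begin{equation}\tag{DS-0}\label{DS}
\begin{aligned}
&\dot x(t)=F(x(t)),\quad t\ge t_0,\\
&x(t_0)=x_0\in\hatD\setminus\{\bar z\}.
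\end{aligned}
\end{equation}
Three assumptions are made in \cite{BDR}:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item\label{A} $F$ vanishes at $\bar z$ and nowhere else;
\item\label{B} $x+hF(x)\in\hatD$ whenever $x\in\hatD$ and $0\le h\le1$;
\item\label{C} $\langle F(x)\mid\bar w-x\rangle\le0$ whenever $x\in\hatD$.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We introduce the continuous affine function
\[
\varphi(x):=\langle \bar z-x\mid\bar z-\bar w\rangle,\qquad x\in\hX .
\]
Since $\|x-\bar z\|^2-\varphi(x)=\langle\bar z-x\mid\bar w-x\rangle$, condition \eqref{ball} reads
\begin{equation}\label{key}
\|x-\bar z\|^2\le\varphi(x)\qquad(x\in\setD).
\end{equation}
In particular, $\varphi\ge0$ on $\hatD$ and $\varphi(x_0)>0=\varphi(\bar z)$.

\begin{definition}
Let $\mathcal T$ be a nondegenerate interval with least element $t_0$. A solution of \eqref{DS} on $\mathcal T$ is a map $x:\mathcal T\to\hatD$ of class $C^1$ that satisfies \eqref{DS}, with one-sided derivatives at the endpoints.
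\end{definition}

The following two theorems contain \cite[Theorems 3.5 and 3.6]{BDR}.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Under assumption \ref{B}, problem \eqref{DS} has exactly one solution $x$ on $[t_0,+\infty)$, and every solution on a shorter interval is a restriction of $x$. Moreover, $x$ never reaches $\bar z$, and the Euler polygons converge to $x$ uniformly on bounded intervals as their step tends to zero.
\end{theorem}

\begin{theorem}[Behaviour at $+\infty$]\label{thm:infty}
Let $x$ solve \eqref{DS} on $[t_0,+\infty)$. If the implication
\begin{equation}\label{weak}
x(t_n)\rightharpoonup\tilde x\implies\tilde x=\bar z
\end{equation}
holds for all increasing sequences $t_n\to+\infty$, then $\|x(t)-\bar z\|\to0$ as $t\to+\infty$.
\end{theorem}

The equation is autonomous, so from now on we take $t_0=0$.

\section{Solutions to (DS-0) on closed intervals}\label{sec:closed}

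In this section we assume \ref{B} and fix an arbitrary $T>0$. For $0<\lambda\le\frac12$, the Euler polygon of step $\lambda$ is given by
\[
u(0)=x_0,\qquad u(k\lambda+h)=u(k\lambda)+hF(u(k\lambda)),\quad 0\le h\le\lambda,\quad k=0,1,\dots
\]
By \ref{B}, it is defined on all of $[0,+\infty)$ and takes values in $\hatD$.

\begin{definition}
For $0<\lambda\le\frac12$, the $\lambda$-trajectory is the Euler polygon $u$ of step $\lambda$, and we put $\tilde u(t):=u(\lambda\lfloor t/\lambda\rfloor)$. A $0$-trajectory is any solution $u$ of \eqref{DS} on $[0,T]$, and for it we put $\tilde u:=u$.
\end{definition}

In both cases, for $t\in[0,T]$,
\begin{gather}
u(t)=x_0+\int_0^tF(\tilde u(s))\,ds,\label{integral}\\
u(t)=\tilde u(t)+hF(\tilde u(t))\quad\text{for some }h=h(t)\in[0,\lambda].\label{lag}
\end{gather}
Hence $u$ is $M$-Lipschitz and $\|u(t)-\tilde u(t)\|\le M\lambda$.

We first show that trajectories stay away from $\bar z$.

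\begin{proposition}\label{prop:barrier}
Every $\lambda$-trajectory $u$, $0\le\lambda\le\frac12$, satisfies $\varphi(u(t))\ge e^{-2t}\varphi(x_0)$ on $[0,T]$.
\end{proposition}

\begin{proof}
Outside finitely many times, $u+\frac12\dot u=\tilde u+(h+\frac12)F(\tilde u)$ by \eqref{integral} and \eqref{lag}. This point belongs to $\hatD$ by \ref{B}. As $\varphi$ is affine and nonnegative on $\hatD$,
\[
\frac{d}{dt}\bigl(e^{2t}\varphi(u(t))\bigr)=2e^{2t}\varphi\bigl(u(t)+\tfrac12\dot u(t)\bigr)\ge0 .\qedhere
\]
\end{proof}

The next proposition is the core of the proof.

\begin{proposition}\label{prop:cauchy}
Let $u_n$ be $\lambda_n$-trajectories, where $0\le\lambda_n\le\frac12$ and $\lambda_n\to0$. Then $\{u_n\}$ converges uniformly on $[0,T]$.
\end{proposition}

\begin{proof}
For $t\in[0,T]$ put
\[
d_{mn}(t):=\max_{0\le s\le t}\|u_m(s)-u_n(s)\|,\qquad d(t):=\limsup_{m,n\to\infty}d_{mn}(t).
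\]
We must show that $d(T)=0$. Each $d_{mn}$ vanishes at $0$ and is $2M$-Lipschitz, so the same is true of $d$. Hence $d$ has a largest zero $\tau\in[0,T]$. Suppose that $\tau<T$.

Since $d(\tau)=0$, the points $u_n(\tau)$ converge to some $p\in\hatD$. Proposition \ref{prop:barrier} gives $\varphi(p)>0$, so $p\ne\bar z$. Thus $F$ is $K$-Lipschitz on $\hatD\cap\mathbb B(p,R)$ for some $K,R>0$. Choose $\delta\in(0,T-\tau]$ with $M\delta<R$ and $K\delta<1$. For all large $n$ and all $s\in[\tau,\tau+\delta]$,
\[
\|\tilde u_n(s)-p\|\le M\lambda_n+M\delta+\|u_n(\tau)-p\|<R .
\]
Therefore \eqref{integral} gives, for large $m$ and $n$,
\begin{align*}
d_{mn}(\tau+\delta)&\le d_{mn}(\tau)+K\int_\tau^{\tau+\delta}\|\tilde u_m(s)-\tilde u_n(s)\|\,ds\\
&\le d_{mn}(\tau)+K\delta\bigl(d_{mn}(\tau+\delta)+M\lambda_m+M\lambda_n\bigr).
\end{align*}
Taking upper limits, we get $d(\tau+\delta)\le K\delta\,d(\tau+\delta)$. So $d(\tau+\delta)=0$, which contradicts the choice of $\tau$.
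\end{proof}

\section{Solutions to (DS-0) on the half-line}\label{sec:halfline}

We now apply Proposition \ref{prop:cauchy}, first with positive steps and then with zero steps.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $u_n$ be Euler polygons with any steps $\lambda_n\in(0,\frac12]$ tending to zero. By Proposition \ref{prop:cauchy}, they converge uniformly on bounded intervals to a continuous map $x:[0,+\infty)\to\hatD$. By Proposition \ref{prop:barrier}, $x$ avoids $\bar z$. For every $s$ we have $\tilde u_n(s)\to x(s)$, and so $F(\tilde u_n(s))\to F(x(s))$. Bounded convergence in \eqref{integral} yields
\[
x(t)=x_0+\int_0^tF(x(s))\,ds\qquad(t\ge0).
\]
The integrand is continuous, so $x$ is a solution on $[0,+\infty)$.

If $y$ is any solution on an interval $[0,T]$, then $x,y,x,y,\dots$ is a sequence of $0$-trajectories. It converges by Proposition \ref{prop:cauchy}, so $y=x$ on $[0,T]$. As $T$ is arbitrary, every solution is a restriction of $x$. In particular, $x$ does not depend on the steps $\lambda_n$.
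\end{proof}

\begin{remark}
The only properties of $\hatD$ used above are that it is closed and that $\varphi>0$ on $\hatD\setminus\{\bar z\}$. Assumptions \ref{A} and \ref{C}, the convexity of $\setD$ and the continuity of $F$ at $\bar z$ played no role.
\end{remark}

\section{Behaviour of trajectories at \texorpdfstring{$+\infty$}{infinity}}\label{sec:infty}

The second theorem follows from the weak continuity of $\varphi$.

\begin{proof}[Proof of Theorem \ref{thm:infty}]
Choose an increasing sequence $t_n\to+\infty$ along which $\varphi(x(t_n))$ tends to $\ell:=\limsup_{t\to+\infty}\varphi(x(t))$. Since $\hatD$ is bounded, we may pass to a subsequence for which $x(t_n)$ converges weakly. By \eqref{weak} the limit is $\bar z$. Hence $\ell=\varphi(\bar z)=0$, and \eqref{key} gives $\|x(t)-\bar z\|\to0$.
\end{proof}

Both theorems are now proved. Hypothesis \eqref{weak} is the one imposed in \cite{BDR}, and the example below shows that it cannot be omitted. We use the following way of checking \ref{B}, taken from \cite[Section 7]{BDR}.

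\begin{remark}\label{rem:B}
If \ref{C} holds and $x+F(x)\in\setD$ for all $x\in\hatD$, then \ref{B} holds. Indeed, for $0\le h\le1$ the point $x+hF(x)$ lies in $\setD$ by convexity, and
\[
\|x+hF(x)-\bar w\|^2\ge\|x-\bar w\|^2+2h\langle F(x)\mid x-\bar w\rangle\ge r .
\]
\end{remark}

\begin{example}
In $\hX=\mathbb R^3$ take $\bar w=0$, $\bar z=(0,0,1)$, $r=\frac14$ and the ball $\setD=\{\psi\ge0\}$, where $\psi(x)=x_3-\|x\|^2$. Let $\Gamma\subset\hatD$ be the circle $x_3=\frac12$, $x_1^2+x_2^2=\frac1{16}$. For $x\in\hatD$ put $\alpha(x)=\operatorname{dist}(x,\Gamma)\in[0,1]$ and $Jx=(-x_2,x_1,0)$, and define the Lipschitz field
\[
F(x)=\alpha(x)(\bar z-x)+(1-\alpha(x))\psi(x)Jx .
\]
Then $\langle F(x)\mid x\rangle=\alpha(x)\psi(x)\ge0$, which is \ref{C}. The point $y=x+\psi(x)Jx$ satisfies $\psi(y)=\psi(x)-\psi(x)^2\|Jx\|^2\ge0$. Hence $x+F(x)=\alpha(x)\bar z+(1-\alpha(x))y\in\setD$, and \ref{B} follows from Remark \ref{rem:B}. Finally, $F(\bar z)=0$, the third coordinate of $F$ is positive outside $\Gamma\cup\{\bar z\}$, and $F=\frac3{16}J$ on $\Gamma$. So \ref{A} holds too, and yet $\Gamma$ is a periodic orbit.
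\end{example}

\section{Projective dynamical system}\label{sec:PDS}

We close by recovering the application made in \cite[Section 7]{BDR}. Given a multifunction $\multifC:\hatD\rightrightarrows\hX$ with nonempty closed convex values, write $G(x)=P_{\multifC(x)}(\bar w)$ and consider
\begin{equation}\tag{PDS}\label{PDS}
\dot x(t)=G(x(t))-x(t),\qquad x(0)=x_0\in\hatD .
\end{equation}
System \eqref{S} corresponds to $\multifC(x)=H(\bar w,x)\cap H(x,\opert x)$.

\begin{corollary}
Let $G$ be continuous on $\hatD$ and locally Lipschitz on $\hatD\setminus\{\bar z\}$, and let $G(x)\in\setD\cap H(\bar w,x)$ for all $x\in\hatD$. Then \eqref{PDS} has exactly one solution on $[0,+\infty)$. If this solution satisfies \eqref{weak}, it converges strongly to $\bar z$.
\end{corollary}

\begin{proof}
The field $F(x)=G(x)-x$ is bounded by the diameter of $\setD$ and satisfies \ref{C}. By Remark \ref{rem:B} it satisfies \ref{B}. For $x_0\ne\bar z$, apply Theorems \ref{thm:main} and \ref{thm:infty}.

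Let $x_0=\bar z$. Since $H(\bar w,\bar z)=\{\varphi\le0\}$, inequality \eqref{key} gives $G(\bar z)=\bar z$, so the constant map $\bar z$ is a solution. It is the only one, because $\|x(t)-\bar w\|$ is nondecreasing along solutions by \ref{C}, and $\bar z$ is the unique point of $\setD$ farthest from $\bar w$.
\end{proof}

\end{document}
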